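# Beyond Kim–Vu: A Short Proof for 3-profile Sparsifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Elenberg, Shanmugam, Borokhovich and Dimakis that a random sample of the edges of a graph determines its 3-profile up to a small error. The original proof splits the estimators into seven polynomials and applies the Kim–Vu inequality to each. We give a self-contained proof of about one page that uses only independence, counting and Markov's inequality.

The proof expands one even moment of the error. Its key observation is that if every set in a list meets another one, then, reading the list either forwards or backwards, at least half of the sets meet an earlier one.

Only one of the four original conditions is needed, and the error constant drops from 12 to 3. The same calculation gives the finer coordinatewise bounds found in the original proof.

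**Categories and Subject Descriptors:** G.2.2 [Graph Theory]: Graph Algorithms; G.3 [Probability and Statistics]

**Keywords:** 3-profiles; Graph Sparsifiers; Edge Sampling; Moment Method

## 1. Introduction

Any three vertices of a graph $G(V,E)$ induce one of four graphs $H_0,H_1,H_2,H_3$, where $H_i$ has $i$ edges. The *3-profile* of $G$ lists the number of triples of each type. For instance, the path on four vertices has 3-profile $[0,2,2,0]$, and the star with three leaves has 3-profile $[1,0,3,0]$. The last entry is the triangle count, and the entries add up to $\binom{|V|}{3}$.

Elenberg *et al.* [1] estimate this vector by keeping each edge with probability $p$, computing the 3-profile of the sample, and applying a linear correction. Their main theorem shows that the result is accurate with high probability. On typical dense graphs it allows $p$ to be as small as $\mathrm{polylog}(|V|)/|V|$.

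Their proof rests on the polynomial concentration inequality of Kim and Vu [8]. That inequality requires nonnegative coefficients, which the estimators do not all have. The proof therefore introduces seven auxiliary polynomials, bounds their partial derivatives in seven lemmas, and recombines the resulting tail bounds.

**Contributions:** We prove the theorem without quoting a concentration result and without decomposing the estimators into positive polynomials. The error is a sum of mean-zero terms, one for each triple of vertices, and we bound an even moment of this sum directly. The signs of the terms play no role, so one calculation covers both tails of all four coordinates.

We also recover, from the same single condition, the finer error bounds derived in the appendix of [1]. These include a relative error bound for the triangle count.

One point about the statement needs care. The proof in [1] uses the inequality $p^3n_3\ge1$, where $n_3$ is the number of triangles. This follows from the stated conditions for every accuracy parameter $\epsilon\le10^4$, but not for arbitrarily large $\epsilon$. We make it explicit, and we show in Section 3 that the statement is false if it is simply omitted.

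## 2. Related Work

We compare our argument with other analyses of edge sampling and identify the ideas it borrows.

**Graph Sub-Sampling:** Tsourakakis *et al.* [13] analyzed triangle sparsifiers with the Kim–Vu inequality, and [1] extended that analysis to 3-profiles. Etgar *et al.* [3] recently sharpened the triangle result by using the inequality of Schudy and Sviridenko [12] instead. For triangles, their logarithmic factors are better than ours. All three papers take a general polynomial inequality as a black box.

**Bounded Dependence:** Shorter analyses are known for larger $p$. Kolountzakis *et al.* [9] partition the triangles into edge-disjoint classes and apply a Chernoff bound. The authors of [1] later analyzed profile sparsifiers [2] through read-$k$ families [4]. If $\Delta$ is the largest number of triangles on an edge, these arguments need $p^3$ or a higher power of $p$ to be at least of order $\Delta/n_3$. This forces $p=\Omega(|V|^{-2/3})$, so they do not cover the range of the theorem.

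**Moments for Upper Tails:** Janson, Oleszkiewicz and Ruciński [7] bound uncentered moments of subgraph counts by summing over one copy at a time. Related moment bounds for polynomials with nonnegative coefficients appear in [6, 11]. The last step of our calculation is this same summation.

**Central Moments:** A term of a central moment vanishes if one of its subgraphs shares no edge with the others. This fact is standard in limit theorems for subgraph counts [5, 10].

The closest work to ours is that of Schudy and Sviridenko [12], who control both tails of general polynomials through high central moments. They rewrite the polynomial in centered variables and prove a counting lemma for hypergraphs with prescribed degrees and number of components. Their theorem is much more general and sharper than our Proposition 1, and we claim novelty only for the proof.

We avoid both of these steps by keeping each summand whole and, when necessary, reversing the list of summands. Reversal is the folklore trick for finding an acyclic subgraph with half the arcs of a digraph. We have not seen it used in this setting.

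## 3. Unbiased 3-profile Estimation

Let $G$ be a simple graph with $n$ vertices, $m$ edges and 3-profile $\mathbf n(G)=[n_0,n_1,n_2,n_3]$. Put $N=\binom n3$ and fix $0<p\le1$. Logarithms are natural.

Give every pair of vertices $e$ an independent coin $t_e\in\{0,1\}$ with $\mathbb P(t_e=1)=p$. The sampled graph consists of the edges $e\in E$ with $t_e=1$. Let $[Y_0,Y_1,Y_2,Y_3]$ be its 3-profile. The estimator $\mathbf X(G)=[X_0,X_1,X_2,X_3]$ of [1] is

$$
X_i=\sum_{j=i}^{3}\binom ji\frac{(p-1)^{j-i}}{p^{j}}\,Y_j. \tag{1}
$$

We identify a triple of vertices with the set $S$ of its three pairs. Two triples are thus disjoint when they have no *pair* in common.

**Lemma 1.** *For each $i$ we can write $X_i-n_i=\sum_S\xi_S$, summed over all $N$ triples, where $\xi_S$ depends only on the coins of $S$ and*

$$
\mathbb E[\xi_S]=0,\qquad |\xi_S|\le4\prod_{e\in S}p^{-t_e}.
$$

*Proof.* Suppose that $S$ contains $r$ edges of $G$, of which $j$ survive. By (1), its contribution $c_S$ to $X_i$ is the coefficient of $u^i$ in $\big((u+p-1)/p\big)^j$. Since $j$ is binomial with parameters $r$ and $p$, this polynomial has expectation $\big((1-p)+(u+p-1)\big)^r=u^r$. Hence $\mathbb E[c_S]=\mathbf 1(r=i)$. Also $|c_S|\le3p^{-j}$ and $j\le\sum_{e\in S}t_e$. Take $\xi_S=c_S-\mathbf 1(r=i)$. ∎

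Our tool for such sums is the following bound, proved from scratch in Appendix A.

**Proposition 1.** *Let $\mathcal F$ be a family of $M\ge1$ sets, each consisting of $d$ pairs, where $1\le d\le3$. Suppose that every pair lies in at most $h$ members, and that any two distinct pairs lie together in at most one member. For $S\in\mathcal F$, let $\xi_S$ be a mean-zero function of the coins of $S$ with $|\xi_S|\le\prod_{e\in S}p^{-t_e}$. Put*

$$
q=\max\Big\{\frac{h}{pM},\ \frac1{p^dM}\Big\}.
$$

*Then for every $L\ge2$,*

$$
\mathbb P\Big(\Big|\sum_{S\in\mathcal F}\xi_S\Big|>1100\,L^2M\sqrt{q+q^2}\Big)\le\exp(-L).
$$

Let $\alpha$, $\beta$ and $\Delta$ be the largest numbers of induced copies of $H_1$, $H_2$ and $H_3$, respectively, that contain one edge of $G$. Put $a_r=8^r\sqrt{r!}$, so that $a_3>1254$.

**Theorem 1** (3-profile sparsifiers [1]). *Let $\epsilon,\gamma>0$ and $L=\log(m^{2+\gamma})$. Suppose that*

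$$
\frac{n_0}{3\max\{\alpha,\beta,\Delta\}}\ge\frac{a_3^2L^6}{\epsilon^2}, \tag{2}
$$

$$
\frac{p}{\max\{n_3^{-1/3},\ \Delta/n_3\}}\ge\frac{a_3^2L^6}{\epsilon^2}, \tag{3}
$$

$$
\frac{p}{\alpha/n_1}\ge\frac{a_1^2\log^2(m^\gamma)}{\epsilon^2}, \tag{4}
$$

$$
\frac{p}{\max\{\beta/n_2,\ n_2^{-1/2}\}}\ge\frac{a_2^2\log^4(m^{1+\gamma})}{\epsilon^2}. \tag{5}
$$

*Suppose also that $p^3n_3\ge1$, which follows from (3) whenever $\epsilon\le a_3L^3$. Then, with probability at least $1-m^{-\gamma}$,*

$$
\|\mathbf X(G)-\mathbf n(G)\|_\infty\le12\epsilon\binom n3 .
$$

*Proof.* Appendix A applies Proposition 1 to the sum in Lemma 1. It obtains the constant 3 in place of 12, and does not use (2), (4) or (5). ∎

Condition (3) requires $G$ to contain a triangle. Therefore

$$
m\ge3,\qquad L>2,\qquad \exp(-L)\le m^{-\gamma}/9. \tag{6}
$$

In particular, $a_3L^3>10^4$. The assumption $p^3n_3\ge1$ thus excludes no informative case, since for $\epsilon\ge1/12$ even the zero vector meets the error bound. In [1] the assumption is needed to apply the Kim–Vu inequality to $Y_3$.

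To see that it cannot be omitted for unrestricted $\epsilon$, fix a graph with all $n_i>0$, such as a triangle with a pendant edge and an isolated vertex. Take $p=\gamma^{-2}$ and $\epsilon=\gamma^5$ with $\gamma$ large. The right sides of (2)–(5) are $O(\gamma^{-4})$ and the left sides are $\Omega(\gamma^{-2})$, so all four conditions hold. However, a given triangle survives with probability $\gamma^{-6}>m^{-\gamma}$, and in that event $X_3-n_3\ge\gamma^6-n_3>12\epsilon N$.

The proof in [1] passes through a separate bound for each coordinate, and these bounds say more than Theorem 1 when $G$ is sparse. The next statement implies all four of them.

**Theorem 2.** *Let $\epsilon,\gamma>0$. Suppose that (3) holds and that $p\ge\max\{n_3^{-1/3},\Delta/n_3\}$, which again follows from (3) whenever $\epsilon\le a_3L^3$. Then, with probability at least $1-m^{-\gamma}$,*

$$
\begin{aligned}
|X_0-n_0|&\le\epsilon(n_1+3n_2+7n_3), &\qquad |X_2-n_2|&\le\epsilon(n_2+6n_3),\\
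|X_1-n_1|&\le\epsilon(n_1+4n_2+12n_3), &\qquad |X_3-n_3|&\le\epsilon n_3 .
\end{aligned}
$$

*Proof.* See Appendix B. This result is not needed for Theorem 1. ∎

## 4. Conclusions

The 3-profile sparsifier theorem follows from one moment calculation, applied to the estimators as they stand. The condition that controls the triangle count turns out to control the whole profile.

Each term in the calculation involves at most $6L$ coins. Both theorems therefore remain true if the coins are only $\lceil6L\rceil$-wise independent. A natural next step is to treat larger profiles. The reversal step carries over unchanged, while the overlap count in (9) must allow for more kinds of intersection.

## References

[1] E. R. Elenberg, K. Shanmugam, M. Borokhovich, and A. G. Dimakis. Beyond triangles: A distributed framework for estimating 3-profiles of large graphs. In *KDD*, pages 229–238, 2015. arXiv:1506.06671.

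[2] E. R. Elenberg, K. Shanmugam, M. Borokhovich, and A. G. Dimakis. Distributed estimation of graph 4-profiles. In *WWW*, 2016. arXiv:1510.02215.

[3] A. Etgar, A. Gilbert, Q. C. Liu, and A. McGregor. Scalable triangle counting: The threshold algorithm. arXiv:2609.15848, 2026.

[4] D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Structures & Algorithms*, 47(1):99–108, 2015.

[5] J. Gilmer and S. Kopparty. A local central limit theorem for the number of triangles in a random graph. arXiv:1412.0257, 2014.

[6] J. Hązła and T. Holenstein. Upper tail estimates with combinatorial proofs. arXiv:1405.2349, 2014.

[7] S. Janson, K. Oleszkiewicz, and A. Ruciński. Upper tails for subgraph counts in random graphs. *Israel Journal of Mathematics*, 142:61–92, 2004.

[8] J. H. Kim and V. H. Vu. Concentration of multivariate polynomials and its applications. *Combinatorica*, 20(3):417–434, 2000.

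[9] M. N. Kolountzakis, G. L. Miller, R. Peng, and C. E. Tsourakakis. Efficient triangle counting in large graphs via degree-based vertex partitioning. arXiv:1011.0468, 2010.

[10] A. Ruciński. When are small subgraphs of a random graph normally distributed? *Probability Theory and Related Fields*, 78:1–10, 1988.

[11] J. Schillewaert and J. Verstraëte. Maximal independent sets in set systems. arXiv:2611.20167, 2026.

[12] W. Schudy and M. Sviridenko. Concentration and moment inequalities for polynomials of independent random variables. In *SODA*, 2012. arXiv:1104.4997.

[13] C. E. Tsourakakis, M. N. Kolountzakis, and G. L. Miller. Triangle sparsifiers. *Journal of Graph Algorithms and Applications*, 15(6):703–726, 2011.

## Appendix

## A. Proof of Theorem 1

*Proof of Proposition 1.* Let $R=\sum_{S\in\mathcal F}\xi_S$, and choose an even integer $k$ with $L\le k\le2L$. Expand $\mathbb E[R^k]$ as the sum of $\mathbb E[\xi_{S_1}\cdots\xi_{S_k}]$ over all lists $\mathbf S=(S_1,\dots,S_k)\in\mathcal F^k$.

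If some $S_j$ is disjoint from all the other entries, then $\xi_{S_j}$ is independent of the other factors and the term is zero. Call the remaining lists *linked*.

**Bounding one term:** Put $U_j=S_1\cup\dots\cup S_j$, with $U_0=\emptyset$, and define the weight

$$
w(\mathbf S)=p^{|U_k|-dk}=\prod_{j=1}^kp^{-|S_j\cap U_{j-1}|}.
$$

If a pair $e$ lies in $r_e\ge1$ entries of the list, then $\mathbb E[p^{-r_et_e}]=p^{1-r_e}+1-p\le2p^{1-r_e}$. Since the coins are independent, $\sum_er_e=dk$ and $|U_k|\le3k$, we get

$$
\big|\mathbb E[\xi_{S_1}\cdots\xi_{S_k}]\big|\le\prod_{e\in U_k}2p^{1-r_e}\le8^k\,w(\mathbf S). \tag{7}
$$

**Reversing the list:** Call position $j$ *attached* if $S_j$ meets $U_{j-1}$. In a linked list, every entry meets an earlier entry or a later one. So either the list or its reversal has at least $k/2$ attached positions.

Reversal is a bijection on lists, and it preserves $w$ because it preserves $U_k$. For $J\subseteq\{1,\dots,k\}$, let $W_J$ be the total weight of all lists in which every position in $J$ is attached. Then (7) gives

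$$
\mathbb E[R^k]\le8^k\cdot2\sum_{|J|=k/2}W_J. \tag{8}
$$

**Summing one entry at a time:** Let $U$ be any set of at most $3k$ pairs. At most $3kh$ members of $\mathcal F$ contain exactly one pair of $U$, and at most $\binom{3k}2$ contain two or more. Hence

$$
\sum_{S\in\mathcal F:\ S\cap U\ne\emptyset}p^{-|S\cap U|}\le\frac{3kh}{p}+\binom{3k}{2}\frac1{p^d}\le6k^2Mq. \tag{9}
$$

The members disjoint from $U$ add at most $M$, so the same sum over all of $\mathcal F$ is at most $6k^2M(1+q)$.

To bound $W_J$, use the product formula for $w$ and sum over $S_k$, then over $S_{k-1}$, and so on. At position $j$, apply these two bounds with $U=U_{j-1}$. Each position in $J$ contributes a factor of at most $6k^2Mq$, and each other position contributes at most $6k^2M(1+q)$. For $|J|=k/2$ this yields

$$
W_J\le\big(6k^2M\sqrt{q+q^2}\big)^k.
$$

There are $\binom k{k/2}\le2^{k-1}$ choices of $J$, so (8) gives

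$$
\mathbb E[R^k]\le\big(96k^2M\sqrt{q+q^2}\big)^k\le\big(384L^2M\sqrt{q+q^2}\big)^k .
$$

By Markov's inequality applied to $R^k$, the probability in the proposition is at most $(384/1100)^k\le\exp(-k)\le\exp(-L)$. ∎

*Proof of Theorem 1.* Put $\rho=1/(p\,n_3^{1/3})$. By assumption $\rho\le1$, and (3) gives $\sqrt\rho\le\epsilon/(a_3L^3)$.

Fix $i$ and apply Proposition 1 to the variables $\xi_S/4$ from Lemma 1. Here $\mathcal F$ is the family of all triples, so $d=3$, $M=N$ and $h=n-2$, and two distinct pairs lie in at most one triple.

We have $h\le\sqrt N$, because $N-(n-2)^2=\binom{n-2}3\ge0$. Since also $1\le n_3\le N$,

$$
q\le\max\Big\{\frac1{p\sqrt N},\ \frac1{p^3N}\Big\}\le\max\{\rho,\rho^3\}=\rho .
$$

Thus $q+q^2\le2\rho$. Recall that $a_3>1100$ and $L>2$. Except with probability $\exp(-L)$,

$$
|X_i-n_i|\le4\cdot1100\,L^2N\sqrt{2\rho}\le\frac{4\sqrt2}{L}\,\epsilon N\le3\epsilon N .
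$$

By (6), the four failure probabilities add up to less than $m^{-\gamma}$. ∎

## B. Proof of Theorem 2

For $d=1,2,3$ define

$$
B_d=\sum_j\binom jd n_j,\qquad Z_d=p^{-d}\sum_j\binom jd Y_j .
$$

Thus $B_1=n_1+2n_2+3n_3=(n-2)m$, while $B_2=n_2+3n_3$ counts two-edge paths (induced or not) and $B_3=n_3$. The numbers $p^dZ_d$ are the same quantities for the sampled graph.

By (1) and the binomial theorem,

$$
\sum_iX_iu^i=\sum_jY_j\Big(1+\frac{u-1}p\Big)^j=N+\sum_{d=1}^3Z_d(u-1)^d .
$$

(Equivalent identities appear in the appendix of [1].) In the same way, $\sum_in_iu^i=N+\sum_{d=1}^3B_d(u-1)^d$. Comparing coefficients gives

$$
|X_i-n_i|\le\sum_{d=1}^3\binom di\,|Z_d-B_d| .
$$

The four claimed bounds therefore follow if $|Z_d-B_d|\le\epsilon B_d$ for $d=1,2,3$.

Let $\mathcal F_1,\mathcal F_2,\mathcal F_3$ be the edges, two-edge paths and triangles of $G$, each viewed as a set of edges. In each family, two distinct edges lie together in at most one member. For $S\in\mathcal F_d$ put $\xi_S=p^{-d}\prod_{e\in S}t_e-1$. These variables satisfy the hypotheses of Proposition 1, and with $M=|\mathcal F_d|$,

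$$
\frac{Z_d-B_d}{B_d}=\frac1M\sum_{S\in\mathcal F_d}\xi_S .
$$

Put $\theta=\max\{n_3^{-1/3},\Delta/n_3\}/p$. By assumption, $\theta\le1$ and $\sqrt\theta\le\epsilon/(a_3L^3)$. We check that $q\le\frac32\theta$ for each family.

**Triangles:** Here $h=\Delta$ and $M=n_3$, so $q\le\max\{\theta,\theta^3\}=\theta$.

**Edges:** Here $h=1$ and $M=m\ge3n_3/\Delta$, so $q=1/(pm)\le\theta$.

**Paths:** An edge whose endpoints have degrees $x+1$ and $y+1$ lies in $x+y$ paths. At least $(x^2+y^2)/2\ge(x+y)^2/4$ paths are centered at these endpoints, so we may take $h=2\sqrt M$. Since $M\ge3n_3$,

$$
\frac h{pM}\le\frac2{p\sqrt{3n_3}}\le\frac32\theta,\qquad\frac1{p^2M}\le\frac1{p^3n_3}\le\theta .
$$

In all three cases $q+q^2\le4\theta$. By Proposition 1, except with probability $\exp(-L)$,

$$
\frac{|Z_d-B_d|}{B_d}\le2200\,L^2\sqrt\theta\le\frac{2\epsilon}L\le\epsilon .
$$

By (6), the three failure probabilities add up to less than $m^{-\gamma}$. ∎
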